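# A Threshold Proof for Top-k Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Oh (2017). The classes are the leaves of a finite tree, and the cost of a mistake is non-negative and non-increasing in the depth at which it occurs. A classifier submits $K$ classes and is charged for the best of them. The theorem says that the $K$ classes with the largest rewards under Oh's Algorithm K-H minimize the expected cost, and it gives the minimum. We record each increase of a reward as an interval and cut all the intervals at the $K$-th largest reward. Optimality and the value of the optimum then follow from one chain of inequalities. The proof needs no exchange argument and no induction on $K$ or on subtrees, and it holds however ties are broken.

## Introduction

A top-k hierarchical classifier proposes several leaves of a taxonomy and receives partial credit when one of them lies near the true leaf. Oh (2017) introduced a loss function for this setting, extending that of Cesa-Bianchi et al. (2005). The predictions interact, because an ancestor shared by two of them earns credit only once. Oh's main result, his Theorem 3, is that a single ranking of the classes nevertheless gives a Bayes-optimal choice for every $K$. The ranking comes from Algorithm K-H, in which each node, from the bottom up, hands its credit to the leading class beneath it. The proceedings text motivates the algorithm by an exchange property of sibling leaves but does not print a proof of the theorem.

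The underlying problem is to choose $K$ root-to-leaf paths whose union has maximum weight. In conservation biology this weight is called phylogenetic diversity (Faith 1992). Steel (2005) and Pardi and Goldman (2005) proved by exchange arguments that it can be maximized greedily, and theirs are the closest published proofs that we know. A recent extension to ultrametric level-1 networks also proceeds by exchange and induction (Schestag and Weller 2026). Linear-time algorithms exist for trees (Spillner, Nguyen, and Moulton 2008) and for the related $k$-tree core problem (Shioura and Uno 1997). Apart from its freedom in ties, Algorithm K-H is the folklore decomposition of a tree into longest paths.

Our contribution is a proof that bounds the weight of every competing selection directly, using two observations about a single run of the algorithm. Its ingredients have precedents. For unit weights, there is a familiar argument that peels off layers of leaves and bounds the contribution of each layer; it solves the task "Subway" of the 2006 Polish Olympiad in Informatics. Manson, Semple, and Steel (2022) describe the optimal sets of an ultrametric tree by cutting it at a fixed distance from the leaves. What remains above our cut is the trimmed tree of Neveu (1986), which Perez (2022) uses together with the longest-path decomposition. Writing a sum of $K$ largest numbers in terms of a threshold is also standard (Ogryczak and Tamir 2003). We have not seen these ideas combined into a proof for arbitrary non-negative weights. None of the cited results is assumed below.

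## Top-k Hierarchical Loss Function

We use the setting of Oh (2017). The taxonomy is a finite rooted tree with all leaves at depth $D\ge 1$. Throughout, *node* means a non-root node. A class $y=(y_1,\ldots,y_D)$ lists the nodes on a path from the root to a leaf, and $\mathcal Y$ is the set of classes. Fix an input $x$ and drop it from the notation. The true class $Y$ is then a random element of $\mathcal Y$ with an arbitrary distribution.

The costs satisfy $c_1\ge\cdots\ge c_D\ge 0$, and we put $c_{D+1}=0$. A prediction that shares exactly its first $m$ nodes with $Y$ costs $c_{m+1}$. For a non-empty set $S\subseteq\mathcal Y$, the loss $\mathrm{err}(S,Y)$ is the least cost of a member of $S$. Repeating a prediction does not change the loss, so a list of $K$ predictions amounts to a set of size at most $K$.

Let $U(S)$ be the set of nodes that lie on some class in $S$. If the longest match between $Y$ and a member of $S$ has $m$ nodes, then $Y_d\in U(S)$ exactly when $d\le m$. Therefore

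$$
\mathrm{err}(S,Y)=c_{m+1}=c_1-\sum_{d=1}^{D}(c_d-c_{d+1})\,\mathbb 1\{Y_d\in U(S)\}.
$$

Give each node $v$ at depth $d$ the weight

$$
\delta(v)=(c_d-c_{d+1})\,\mathrm{Prob}(Y_d=v)\ge 0 .
$$

Taking expectations, we recover Oh's equation (4) in the form

$$
E[\mathrm{err}(S,Y)]=c_1-W(S),\qquad W(S)=\sum_{v\in U(S)}\delta(v). \tag{1}
$$

A selection is thus Bayes-optimal exactly when it maximizes $W$.

## Bayes-Optimal Classifier

### Single Selection Case ($K=1$)

By (1), a best single class is one that maximizes $\delta(y_1)+\cdots+\delta(y_D)$. This is Oh's Theorem 1. For several classes, adding these scores would count shared nodes more than once.

### Multiple Selection Case ($K\ge 1$)

Oh's algorithm avoids the overcounting by paying the weight of each node to just one class.

**Algorithm K-H** (Oh 2017)

1. Set $r(y)\leftarrow 0$ for every class $y$.
2. For $d=D,D-1,\ldots,1$, and for each node $v$ at depth $d$:
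   - among the classes through $v$, choose a class $y^*(v)$ whose current reward $r$ is largest;
   - add $\delta(v)$ to $r(y^*(v))$.
3. Output the final rewards, denoted by $r_1(y)$.

This is the original algorithm with its updates made in place. The pass $d=D$ performs Oh's initialization. No class contains two nodes of the same depth, so the rewards after pass $d$ are his $r_d(y|x)$.

**Theorem 1** (Oh 2017, Theorem 3). *Let $c_1\ge\cdots\ge c_D\ge0$ and $1\le K\le|\mathcal Y|$. Let $\mathcal Y^*$ consist of $K$ classes with the largest rewards $r_1$, where ties in the algorithm and in the selection are broken arbitrarily. Then every non-empty set $S$ of at most $K$ classes satisfies*

$$
E[\mathrm{err}(S,Y)]\ \ge\ E[\mathrm{err}(\mathcal Y^*,Y)]\ =\ c_1-\sum_{y\in\mathcal Y^*}r_1(y).
$$

*Proof.* When a node $v$ raises a reward from $a$ to $a+\delta(v)$, record the interval $I_v=[a,a+\delta(v))$. Every class $y$ has two properties.

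**(a)** *The intervals of the nodes that pay $y$ partition $[0,r_1(y))$.* They are the successive steps by which its reward grows.

**(b)** *The intervals of the nodes that lie on $y$ are pairwise disjoint.* Indeed, if $u$ is below $v$, then $y^*(u)$ is a candidate at $v$, and its reward has already reached the right end of $I_u$. Since $I_v$ starts at the largest reward of a candidate, it starts at or beyond that point.

Cut every interval at $\lambda=\min_{y\in\mathcal Y^*}r_1(y)\ge0$, into a lower part $I_v\cap[0,\lambda)$ and an upper part $I_v\cap[\lambda,\infty)$. By (b), the lower parts along one class have total length at most $\lambda$, so those of the nodes in $U(S)$ have total length at most $K\lambda$. By (a), the upper parts of all nodes in the tree have total length

$$
\sum_{y\in\mathcal Y}\max\{r_1(y)-\lambda,\,0\}=\sum_{y\in\mathcal Y^*}\bigl(r_1(y)-\lambda\bigr).
$$

Hence

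$$
W(S)\ \le\ K\lambda+\sum_{y\in\mathcal Y^*}\bigl(r_1(y)-\lambda\bigr)\ =\ \sum_{y\in\mathcal Y^*}r_1(y)\ \le\ W(\mathcal Y^*), \tag{2}
$$

where the last step holds because each node pays once, and only to a class through it. Taking $S=\mathcal Y^*$ shows that the last step is an equality. The theorem follows from (1). $\square$

### Comparison with Earlier Arguments

A proof through the greedy theorem of Steel (2005) and Pardi and Goldman (2005) has three stages. It establishes an exchange property for sets of leaves, deduces by induction on $K$ that greedy selection is optimal, and identifies the sorted rewards of Algorithm K-H with the successive greedy gains. The proof above needs none of these stages. It never modifies a selection or refers to an unknown optimal one.

The route suggested by Oh's Theorem 2 is an induction up the tree. At each node, one argues that a selection entering the subtree can be made to contain its leading class. One must then check that this swap neither lowers the reward inside the subtree nor changes the credit earned outside it. In our proof, the only use of the algorithm's choice rule is (b), which compares two numbers and does not involve a selection at all.

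The proof also needs no description of the decomposition into longest paths. It does not use that $y^*(v)$ follows a heaviest path below $v$, or even that the nodes paying a given class form a path. Zero weights give empty intervals, and classes tied at $\lambda$ have no upper part, so neither requires a separate case.

## Numerical Example

We illustrate (2) on the five-class taxonomy in Table 1 of Oh (2017), choosing $c_1=100$ and $c_2=20$. Table 1 below lists the intervals, with the tie at Research Scientist broken in favor of Computer Science.

Table 1: Intervals recorded during Algorithm K-H

| Node $v$ | Parent | Probability | $\delta(v)$ | $y^*(v)$ | $I_v$ |
|---|---|---|---|---|---|
| Computer Science (CS) | RS | 0.25 | 5 | CS | $[0,5)$ |
| Electrical Engineering (EE) | RS | 0.15 | 3 | EE | $[0,3)$ |
| Math Science (MS) | RS | 0.25 | 5 | MS | $[0,5)$ |
| Analytics Service (AS) | PM | 0.30 | 6 | AS | $[0,6)$ |
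| Server Service (SS) | PM | 0.05 | 1 | SS | $[0,1)$ |
| Research Scientist (RS) | root | 0.65 | 52 | CS | $[5,57)$ |
| Project Manager (PM) | root | 0.35 | 28 | AS | $[6,34)$ |

For $K=2$, the largest rewards are $57$ for CS and $34$ for AS, so $\lambda=34$. The only non-empty upper part is $[34,57)$, of length $23$. No pair of classes can therefore cover more weight than $2\cdot34+23=91$. The pair $\{\mathrm{CS},\mathrm{AS}\}$ attains this bound and has expected loss $9$.

The two classes that are best individually, CS and MS, have a joint expected loss of $38$. The excess of $29$ is the length of $[5,34)$, the lower part that they share.

## Conclusion

We have proved Oh's theorem for all finite tree taxonomies with non-negative, non-increasing costs, under any tie-breaking. Below the $K$-th largest reward $\lambda$, no class collects more than $\lambda$. Above it, the selected classes collect everything. The argument uses the tree structure in (b), where a class through a node must also pass through each of its ancestors. This fails in directed acyclic graphs, so the extension to such taxonomies proposed by Oh is not addressed here.
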